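# Sharp Iteration Bounds for Inexact Trust–Region SQP Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how inexact linear system solves affect the number of iterations of the composite–step trust–region SQP algorithms of Heinkenschloss and Vicente. These algorithms adapt the accuracy of the reduced gradient and of the tangential step, but not that of the quasi–normal step or of the Lagrange multiplier. Let $\zeta\le1$ bound the relative residual of the quasi–normal steps that lie inside the trust region, and let $\delta\le1$ bound the residual of the multiplier in the adjoint equation at the trial point. We assume smooth and bounded problem data, a uniformly invertible state Jacobian, and bounded Hessian and multiplier estimates. We prove that the worst–case number of accepted steps needed to meet a first–order tolerance $\epsilon$ is
$$\Theta\big(\epsilon^{-2}+(\delta+\zeta)^2\epsilon^{-4}\big).$$
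Thus any fixed positive tolerance in either solve squares the worst–case order. We then show that changing one coefficient in the penalty parameter update gives the order $\epsilon^{-2}$ regardless of $\delta$ and $\zeta$.

**Keywords.** Trust–region SQP methods, inexact linear solvers, worst–case complexity, Lagrange multiplier estimates, penalty parameter

**AMS subject classification.** 49M37, 90C30, 90C55, 90C60

## 1. Introduction

In this paper we ask how many additional iterations a trust–region sequential quadratic programming (SQP) algorithm may need because its linear systems are solved inexactly. We consider problems
$$\min\ f(y,u)\quad\text{s.t.}\quad C(y,u)=0, \tag{1.1}$$
with states $y\in\mathbb R^m$, controls $u\in\mathbb R^{n-m}$, and a state equation $C:\mathbb R^n\to\mathbb R^m$ whose partial Jacobian $C_y$ is invertible.

Heinkenschloss and Vicente [11] extended the composite–step algorithms of Dennis, El–Alem, and Maciel [4] to iterative solves with $C_y$ and $C_y^T$. Such solves enter the quasi–normal step, the reduced gradient, the state component of the tangential step, and the multiplier estimate. For the second and third of these, [11] derives tolerances that tighten as the iteration proceeds. For the first and fourth it observes that no tightening is needed [11, §§ 4.1.1, 4.1.5]. The convergence theorem obtained is the same as for exact solves. It does not say whether the speed is the same.

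We show that in the worst case it is not, and that the loss comes from the two solves whose accuracy is left free. Let $\delta$ and $\zeta$ be their tolerances, defined in (2.9) and (2.10). Under the smoothness and boundedness assumptions of section 2.3 we prove the following.

* The algorithms of [11] stop after $O(\epsilon^{-2}+(\delta+\zeta)^2\epsilon^{-4})$ accepted steps. Rejected steps add at most a logarithmic factor (Theorem 3.1).
* For $\delta,\zeta\in[0,1]$, the bound on accepted steps is attained, up to a constant, on polynomial problems with at most six variables (Theorem 4.1). The worst–case order is therefore $\epsilon^{-2}$ if and only if $\delta+\zeta=O(\epsilon)$.
* The order $\epsilon^{-4}$ also occurs on convex quadratic programs. It occurs even with exact solves if the new multiplier is the adjoint at the current iterate rather than at the trial point (Propositions 4.2 and 4.3).
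* If the penalty update preserves half of the tangential model decrease, then $O(\epsilon^{-2})$ accepted steps suffice for arbitrary bounded multipliers. With a suitable radius update this bound holds for all iterations (Theorem 5.1).

The convergence theories in [4, 11], and their extensions in [10, 14], are asymptotic. We know of no published iteration bound for these algorithms. Bounds of order $\epsilon^{-2}$ are known for SQP methods with a nonsmooth exact penalty function [3] and for Fletcher's augmented Lagrangian with exact least–squares multipliers [8]. This order is optimal for unconstrained problems with Lipschitz gradients [2]. Line–search methods with inexact steps are analyzed in [12, 13], and [5] surveys the field, including methods that use second derivatives.

Our setting differs because the merit function is smooth and its multiplier may be wrong. It is then not an exact penalty function, and we have no bound on the penalty parameter that is independent of $\epsilon$. With zero multipliers it is the quadratic penalty function. The bounds we know for first–order methods based on that function are of higher order, for example $O(\epsilon^{-5/2})$ in [6]; see also [9]. Our analysis rests on the fact that the increases of the penalty parameter raise the merit function by a bounded total amount.

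Section 2 describes the algorithms and the assumptions. The upper bounds are proved in section 3 and the lower bounds in section 4. Section 5 treats the modified penalty update, and section 6 contains our conclusions.

We write $x=(y,u)$, $C_k=C(x_k)$, and $W_k=W(x_k)$, where
$$W(x)=\begin{pmatrix}-C_y(x)^{-1}C_u(x)\\ I\end{pmatrix}.$$
The Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^TC(x)$, and $\lambda(x)=-C_y(x)^{-T}\nabla_yf(x)$ is the adjoint at $x$. For every $\lambda$, the reduced gradient is $W^T\nabla_x\ell=W^T\nabla f$. All norms are Euclidean norms or the operator norms they induce.

## 2. Inexact trust–region SQP algorithms

In this section we recall [11, Algorithm 4.3]. We merge its decrease constants into one number $\kappa\in(0,\frac12]$ and its accuracy constants into one number $\xi>0$.

### 2.1. The main components

Let $x_k$, a multiplier $\lambda_k$, a radius $\Delta_k$, and a symmetric Hessian approximation $H_k$ be given. We set $c_k=\|C_k\|$ and $\nabla\ell_k=\nabla_x\ell(x_k,\lambda_k)$.

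The quasi–normal step $s_k^{\mathsf n}=((s_y^{\mathsf n})_k,0)$ has the residual $r_k^{\mathsf n}=C_y(x_k)(s_y^{\mathsf n})_k+C_k$. It satisfies $\|s_k^{\mathsf n}\|\le\Delta_k$ and
$$P_k\stackrel{\rm def}{=}c_k^2-\|r_k^{\mathsf n}\|^2\ \ge\ \kappa\,c_k\min\{c_k,\Delta_k\}. \tag{2.1}$$

The approximate reduced gradient $\widehat g_k$, whose norm we denote by $g_k$, satisfies
$$\|\widehat g_k-W_k^T(H_ks_k^{\mathsf n}+\nabla\ell_k)\|\le\xi\min\{g_k,\Delta_k\}. \tag{2.2}$$

The tangential step is $s_k^{\mathsf t}=((s_y^{\mathsf t})_k,(s_u)_k)$. With an approximation $\widehat H_k$ of $W_k^TH_kW_k$, its control component satisfies $\|(s_u)_k\|\le\Delta_k$ and
$$T_k\stackrel{\rm def}{=}-\widehat g_k^T(s_u)_k-\tfrac12(s_u)_k^T\widehat H_k(s_u)_k\ \ge\ \kappa\,g_k\min\{g_k,\Delta_k\}. \tag{2.3}$$
Its residual $r_k^{\mathsf t}=C_y(x_k)(s_y^{\mathsf t})_k+C_u(x_k)(s_u)_k$ satisfies
$$\|r_k^{\mathsf t}\|\le\xi\Delta_k\|(s_u)_k\|. \tag{2.4}$$

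The trial step is $s_k=s_k^{\mathsf n}+s_k^{\mathsf t}$. Given a trial multiplier $\lambda_k^+=\lambda_k+\Delta\lambda_k$, we define
$$Q_k=-\nabla\ell_k^Ts_k^{\mathsf n}-\tfrac12(s_k^{\mathsf n})^TH_ks_k^{\mathsf n}-\Delta\lambda_k^Tr_k^{\mathsf n}. \tag{2.5}$$
The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Its predicted and actual decreases are
$$\mathrm{pred}_k=T_k+Q_k+\rho_kP_k,\qquad \mathrm{ared}_k=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k^+;\rho_k). \tag{2.6}$$

In [11] the tangential residual must also satisfy
$$\big|\Delta\lambda_k^Tr_k^{\mathsf t}+\rho_k\|r_k^{\mathsf t}\|^2+2\rho_k(r_k^{\mathsf t})^Tr_k^{\mathsf n}\big|\le\eta_0\,\mathrm{pred}_k \tag{2.7}$$
for a fixed $\eta_0\in(0,1-\eta_1)$, where $\eta_1$ is the acceptance threshold below. Our upper bounds do not use (2.7), and all our examples satisfy it.

### 2.2. Statement of the algorithm

We include a parameter $\theta$ in the penalty update. The algorithms of [11] are obtained by taking $\theta=0$ and $\Delta_{min}>0$ and imposing (2.7).

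**Algorithm 2.1.**

1. Choose $x_0$, $\lambda_0$, and a tolerance $\epsilon\in(0,1]$. Choose $\theta\in\{0,\frac12\}$, $\alpha_1,\eta_1\in(0,1)$, $\rho_{-1}\ge1$, $\bar\rho>0$, $0<\Delta_0\le\Delta_{max}$, and $0\le\Delta_{min}\le\Delta_{max}$.
2. For $k=0,1,2,\dots$ do
   - **2.1** Compute $s_k^{\mathsf n}$ and $\widehat g_k$ satisfying (2.1) and (2.2).
   - **2.2** If $g_k+c_k\le\epsilon$, stop.
   - **2.3** Compute $s_k^{\mathsf t}$ satisfying (2.3) and (2.4), and compute $\lambda_k^+$.
   - **2.4** If $(1-\theta)T_k+Q_k+\frac12\rho_{k-1}P_k\ge0$, set $\rho_k=\rho_{k-1}$. Otherwise set
     $$\rho_k=-2\big((1-\theta)T_k+Q_k\big)/P_k+\bar\rho.$$
   - **2.5** If $\mathrm{ared}_k<\eta_1\mathrm{pred}_k$, reject the step. Keep $x_k$ and $\lambda_k$, and set $\Delta_{k+1}=\alpha_1\max\{\|s_k^{\mathsf n}\|,\|(s_u)_k\|\}$.
   - **2.6** Otherwise accept the step. Set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k^+$, and choose $\Delta_{k+1}\in[\max\{\Delta_{min},\Delta_k\},\Delta_{max}]$.

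If $c_k=0$, then (2.1) forces $r_k^{\mathsf n}=0$, so $s_k^{\mathsf n}=0$ and $Q_k=0$. Hence step 2.4 is well defined. The sequence $\{\rho_k\}$ is nondecreasing, $\mathrm{pred}_k$ is positive, and
$$\mathrm{pred}_k\ge\theta T_k+\tfrac12\rho_kP_k. \tag{2.8}$$

### 2.3. Assumptions and the two tolerances

A *run of length $N$* consists of iterations $k=0,\dots,N-1$, none of which stops in step 2.2. We denote the number of its accepted steps by $N_a$. We assume that its iterates and trial points lie in an open convex set $\Omega$, and that for some $M\ge1$ the following hold.

* **A.1** The functions $f$ and $C$ are twice continuously differentiable in $\Omega$. They and their first and second derivatives are bounded in norm by $M$.
* **A.2** For $x\in\Omega$, the matrix $C_y(x)$ is invertible and $\|C_y(x)^{-1}\|\le M$.
* **A.3** The norms of $H_k$, $\lambda_0$, and $\lambda_k^+$ are at most $M$, and $|(s_u)_k^T\widehat H_k(s_u)_k|\le M\|(s_u)_k\|^2$.

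These are the assumptions of [11] with three points made explicit: $\Omega$ is convex, the trial multipliers are bounded, and the curvature bound [11, (4.5)] is two–sided.

We measure the accuracy of the multipliers by a number $\delta\ge0$ such that
$$\|\nabla_y\ell(x_0,\lambda_0)\|\le\delta,\qquad\|\nabla_y\ell(x_k+s_k,\lambda_k^+)\|\le\delta\quad\text{for all }k<N. \tag{2.9}$$
We measure the accuracy of the quasi–normal steps by a number $\zeta\in[0,1]$ such that
$$\|r_k^{\mathsf n}\|\le\zeta c_k\quad\text{whenever }\|s_k^{\mathsf n}\|<\Delta_k. \tag{2.10}$$
For example, (2.10) holds if $C_y(x_k)s=-C_k$ is solved to relative residual $\zeta$ and the result is scaled back into the trust region, as proposed in [11, § 5.1].

Conditions (2.9) and (2.10) do not restrict the algorithm, since every run satisfies them with $\delta=M+M^2$ and $\zeta=1$. We may therefore assume $\delta\le M+M^2$.

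A *constant* is a positive number that depends only on $M$, $\kappa$, $\xi$, and the parameters $\alpha_1,\eta_1,\rho_{-1},\bar\rho,\Delta_0,\Delta_{min},\Delta_{max}$. In particular, it does not depend on $\epsilon$, $\delta$, $\zeta$, $k$, or $N$. The same convention applies to $O(\cdot)$.

## 3. Upper bounds on the number of iterations

For $\theta=0$, inequality (2.8) protects only the gain in feasibility. The term $Q_k$ can be of size $(\delta+\zeta)c_k$, so it can cancel a tangential decrease $T_k\approx\epsilon^2$ when $c_k\approx\epsilon^2/(\delta+\zeta)$. The predicted decrease is then only about $c_k^2$. The following theorem says that nothing worse can happen.

**Theorem 3.1.** *Let $\theta=0$ and $\Delta_{min}>0$. Consider a run that satisfies A.1–A.3, (2.9), and (2.10), and set $\omega=\epsilon+\delta+\zeta$. There is a constant $K$ such that*
$$N_a\le K\frac{\omega^2}{\epsilon^4},\qquad N\le K\frac{\omega^2}{\epsilon^4}\log\frac2\epsilon,\qquad \rho_k\le K\frac{\omega^2}{\epsilon^2}.$$
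*The same bounds hold with $\omega=\epsilon+\delta$ if*
$$\|(s_u)_k\|\le Mg_k\quad\text{for all }k<N. \tag{3.1}$$

Since $T_k\ge0$, condition (3.1) holds if $\widehat H_k\succeq(2/M)I$.

The lemmas below are valid for both values of $\theta$, for $\Delta_{min}\ge0$, and for both definitions of $\omega$. Note that $\epsilon\le\omega\le M+M^2+2$. In the proofs we omit the index $k$ when no confusion can arise.

### 3.1. The step and the trust–region radius

**Lemma 3.2.** *There are constants $K_1$ and $\kappa_1\le1$ such that*
$$\|s_k^{\mathsf n}\|\le2Mc_k,\qquad\|s_k\|\le K_1\big(\|s_k^{\mathsf n}\|+\|(s_u)_k\|\big), \tag{3.2}$$
$$\|C(x_k+s_k)-r_k^{\mathsf n}\|\le K_1\Delta_k^2, \tag{3.3}$$
$$|\mathrm{ared}_k-\mathrm{pred}_k|\le K_1\big(\Delta_k^2+\rho_kc_k\Delta_k^2+\rho_k\Delta_k^4\big), \tag{3.4}$$
*and, if $s_k$ is rejected,*
$$\Delta_{k+1}\ge\kappa_1\min\{g_k+c_k,\Delta_k\}. \tag{3.5}$$

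*Proof.* We have $s_y^{\mathsf n}=C_y^{-1}(r^{\mathsf n}-C)$, $\|r^{\mathsf n}\|\le c$, and
$$s=s^{\mathsf n}+Ws_u+(C_y^{-1}r^{\mathsf t},0).$$
Together with (2.4), this gives (3.2). In particular $\|s\|=O(\Delta)$. The linearization of $C$ takes the value $r^{\mathsf n}+r^{\mathsf t}$ at $s$, so Taylor's theorem and (2.4) give (3.3).

By (2.2), $\|\widehat g-W^T\nabla\ell\|=O(\Delta)$. The formula for $s$ then yields
$$\ell(x,\lambda)-\ell(x+s,\lambda)=-\nabla\ell^Ts^{\mathsf n}-\widehat g^Ts_u+O(\Delta^2).$$
The quadratic terms in $T$ and $Q$ are $O(\Delta^2)$. Hence
$$\mathrm{ared}-\mathrm{pred}=O(\Delta^2)-\Delta\lambda^T\big(C(x+s)-r^{\mathsf n}\big)-\rho\big(\|C(x+s)\|^2-\|r^{\mathsf n}\|^2\big),$$
and (3.4) follows from (3.3), after enlarging $K_1$.

From $P\le2Mc\|s^{\mathsf n}\|$ and (2.1) we get $\|s^{\mathsf n}\|\ge\kappa\min\{c,\Delta\}/(2M)$. If $\|s_u\|<g$, then $T\le2Mg\|s_u\|$, and (2.3) gives $\|s_u\|\ge\kappa\min\{g,\Delta\}/(2M)$. This inequality is trivial if $\|s_u\|\ge g$. Thus (3.5) holds with $\kappa_1=\alpha_1\kappa/(4M)$. □

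By (2.2) and the first bound in (3.2), a point at which the algorithm stops satisfies $\|W_k^T\nabla f(x_k)\|+\|C_k\|=O(\epsilon)$.

Next we show that the radius never falls far below the constraint violation.

**Lemma 3.3.** *There are constants $\Gamma\ge1$, $\kappa_2$, and $K_2$ such that $c_k\le\Gamma\Delta_k$ for $k\le N$,*
$$P_k\ge\kappa_2c_k^2, \tag{3.6}$$
*and, if $s_k$ is rejected,*
$$\mathrm{pred}_k\le K_2\big(\Delta_k^2+\rho_k\Delta_k^4\big). \tag{3.7}$$

*Proof.* Suppose that $s_k$ is rejected. By (3.4),
$$(1-\eta_1)\,\mathrm{pred}\le K_1\big(\Delta^2+\rho c\Delta^2+\rho\Delta^4\big). \tag{3.8}$$
The right hand side is $O(\rho\Delta^2)$. If $c\ge\Delta$, then $\mathrm{pred}\ge\frac12\kappa\rho c\Delta$ by (2.8) and (2.1). Thus $c=O(\Delta)$ in all cases. Now (3.5) gives $c_{k+1}=c_k\le\Gamma_0\Delta_{k+1}$ for a constant $\Gamma_0$.

Let $\Gamma=\max\{1,\Gamma_0,M/\Delta_0,2K_1M/\kappa\}$. Then $c_0\le\Gamma\Delta_0$, and it remains to show that an accepted step preserves the inequality $c\le\Gamma\Delta$. From (2.1) and $P\le2c(c-\|r^{\mathsf n}\|)$ we get
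$$\|r^{\mathsf n}\|\le c-\tfrac\kappa2\min\{c,\Delta\}.$$
The right hand side increases with $c$. Hence (3.3) and $c\le\Gamma\Delta$ imply
$$c_{k+1}\le(\Gamma-\tfrac\kappa2)\Delta+K_1\Delta^2.$$
If $K_1\Delta\le\kappa/2$, this is at most $\Gamma\Delta$. Otherwise $c_{k+1}\le M\le\Gamma\Delta$. Since $\Delta_{k+1}\ge\Delta_k$, the induction is complete.

Inequality (3.6) now follows from (2.1) with $\kappa_2=\kappa/\Gamma$. It gives $\mathrm{pred}\ge\frac12\kappa_2\rho c^2$. By Young's inequality,
$$K_1\rho c\Delta^2\le\tfrac14(1-\eta_1)\kappa_2\rho c^2+O(\rho\Delta^4)\le\tfrac12(1-\eta_1)\,\mathrm{pred}+O(\rho\Delta^4).$$
Inserting this into (3.8) proves (3.7). □

### 3.2. The penalty parameter and the total decrease

The tolerances $\delta$ and $\zeta$ enter the analysis only through the next estimate.

**Lemma 3.4.** *There is a constant $K_3$ such that*
$$|Q_k|\le\tfrac14T_k+K_3(\omega+c_k)c_k. \tag{3.9}$$
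*Moreover, there is a constant $\kappa_3\le\frac12$ such that*
$$c_k\le\kappa_3\,\epsilon\min\{\epsilon,\Delta_k\}/\omega \tag{3.10}$$
*implies $\rho_k=\rho_{k-1}$ and*
$$\mathrm{pred}_k\ge\tfrac\kappa8\,\epsilon\min\{\epsilon,\Delta_k\}. \tag{3.11}$$

*Proof.* By (2.9), $\|\nabla_y\ell(x_k,\lambda_k)\|\le\delta$ for all $k$. Since $s^{\mathsf n}$ has no control component, the first two terms in (2.5) are $O((\delta+c)c)$.

To estimate the third term, we use
$$C_y(x)^T\Delta\lambda=\nabla_y\ell(x,\lambda^+)-\nabla_y\ell(x,\lambda).$$
The map $\nabla_y\ell(\cdot,\lambda^+)$ has Lipschitz constant $O(1)$. Thus (2.9) and (3.2) give
$$|\Delta\lambda^Tr^{\mathsf n}|=O\big((\delta+c+\|s_u\|)c\big). \tag{3.12}$$

Let $\omega=\epsilon+\delta+\zeta$. If $\|s^{\mathsf n}\|<\Delta$, then $|\Delta\lambda^Tr^{\mathsf n}|\le2M\zeta c$ by (2.10). If $\|s^{\mathsf n}\|=\Delta$, then $\|s_u\|\le\Delta\le2Mc$, and we use (3.12). In both cases (3.9) follows.

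Now let (3.1) hold and $\omega=\epsilon+\delta$. Then $\|s_u\|^2\le M^2g\min\{g,\Delta\}\le M^2T/\kappa$. By Young's inequality, the term $O(\|s_u\|c)$ in (3.12) is at most $\frac14T+O(c^2)$. Again (3.9) follows.

Finally, let $\kappa_3=\min\{\frac12,\kappa/(32K_3)\}$ and assume (3.10). Then $c\le\epsilon/2\le\omega$, and $g\ge\epsilon/2$ because the algorithm did not stop. Therefore $T\ge\frac\kappa4\epsilon\min\{\epsilon,\Delta\}$ and
$$K_3(\omega+c)c\le2K_3\omega c\le\tfrac14T.$$
Thus $|Q|\le T/2$. The test in step 2.4 is passed, and $\mathrm{pred}\ge T/2$. □

**Lemma 3.5.** *There is a constant $K_4$ such that*
$$\rho_k\le K_4(1+\omega/c_k)\quad\text{whenever }\rho_k>\rho_{k-1}. \tag{3.13}$$
*Furthermore, the sum of $\mathrm{pred}_k$ over the accepted steps is $O(1)$.*

*Proof.* Inequality (3.13) follows from the formula in step 2.4, (3.9), and (3.6). Since $c_k$ and $\omega$ are bounded, there is a constant $B$ such that $\rho_kc_k\le B$ whenever $\rho_k>\rho_{k-1}$. Consequently
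$$\sum_{k<N}(\rho_k-\rho_{k-1})c_k^2\le B^2\sum_{k<N}\frac{\rho_k-\rho_{k-1}}{\rho_k^2}\le B^2\sum_{k<N}\Big(\frac1{\rho_{k-1}}-\frac1{\rho_k}\Big)\le B^2.$$

Let $\Phi_k=L(x_k,\lambda_k;\rho_{k-1})$. For a rejected step, $\Phi_{k+1}-\Phi_k=(\rho_k-\rho_{k-1})c_k^2$. For an accepted step, $\mathrm{ared}_k$ is subtracted from the right hand side. Summation gives
$$\eta_1\sum_{k\ \mathrm{accepted}}\mathrm{pred}_k\le\Phi_0-\Phi_N+B^2.$$
The assertion follows from $\Phi_0=O(1)$ and $\Phi_N\ge-M-M^2$. □

A small radius can force a large penalty parameter, and a large penalty parameter can force a small radius. The next lemma gives a pair of bounds that sustain each other. For $\tau\in(0,1]$ we set
$$c_*=\frac{\kappa_3\tau\epsilon^2}{\omega},\qquad R=\frac{K_5\,\omega^2}{\tau\epsilon^2},\qquad K_5=\max\{\rho_{-1},K_4(1+1/\kappa_3)\}.$$
Note that $\rho_{-1}\le R$.

**Lemma 3.6.** *There is a constant $\tau_0\le1$ such that the following hold for $\tau\in(0,\tau_0]$.*

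i. *If $\rho_{k-1}\le R$, and if $\Delta_k\ge\tau\epsilon$ or $c_k\ge c_*$, then $\rho_k\le R$.*

ii. *If $s_k$ is rejected, $\rho_k\le R$, and (3.11) holds, then $\Delta_{k+1}\ge\tau\epsilon$.*

*Proof.* i. If $\rho_k>\rho_{k-1}$, then (3.10) fails. Either hypothesis then gives $c_k\ge c_*$, and (3.13) gives $\rho_k\le R$.

ii. Let $\tau\le\kappa_1$ and suppose that $\Delta_{k+1}<\tau\epsilon$. By (3.5) and $g_k+c_k>\epsilon$, we have $\Delta_k<\tau\epsilon/\kappa_1\le\epsilon$. We combine (3.11) with (3.7) and divide by $\epsilon\Delta_k$. The result is
$$\frac\kappa8\le K_2\Big(\frac{\Delta_k}\epsilon+\frac{R\Delta_k^3}\epsilon\Big)\le K_2\Big(\frac\tau{\kappa_1}+\frac{K_5\,\omega^2\tau^2}{\kappa_1^3}\Big).$$
Since $\omega$ is bounded, this is false for all $\tau$ below some constant. □

### 3.3. Proof of Theorem 3.1

Let $\tau=\min\{\tau_0,\Delta_0,\Delta_{min}\}$. We claim that for all $k\le N$,
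$$\rho_{k-1}\le R\qquad\text{and}\qquad\big(\Delta_k\ge\tau\epsilon\ \text{ or }\ c_k\ge c_*\big). \tag{3.14}$$

This is true for $k=0$. Assume it for some $k<N$. Lemma 3.6.i gives $\rho_k\le R$. If $s_k$ is accepted, then $\Delta_{k+1}\ge\Delta_{min}\ge\tau\epsilon$. If $s_k$ is rejected and $c_k\ge c_*$, then $c_{k+1}\ge c_*$. If $s_k$ is rejected and $c_k<c_*$, then $\Delta_k\ge\tau\epsilon$, so (3.10) holds. Lemmas 3.4 and 3.6.ii then give $\Delta_{k+1}\ge\tau\epsilon$. This proves (3.14) and the bound on $\rho_k$.

If $c_k\ge c_*$, then $\mathrm{pred}_k\ge\frac12\kappa_2c_*^2$ by (2.8) and (3.6). If $c_k<c_*$, then (3.14) and Lemma 3.4 give $\mathrm{pred}_k\ge\kappa\tau\epsilon^2/8$. Since $\omega\ge\epsilon$, in both cases $\mathrm{pred}_k$ is at least a constant times $\epsilon^4/\omega^2$. The bound on $N_a$ follows from Lemma 3.5.

Finally, (3.14) and Lemma 3.3 give $\Delta_k\ge\min\{\tau\epsilon,c_*/\Gamma\}$, which is at least a constant times $\epsilon^2$. Each rejection multiplies the radius by at most $\alpha_1$. Hence there are $O(\log(2/\epsilon))$ consecutive rejections, and the bound on $N$ follows. □

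## 4. Lower bounds on the number of iterations

Throughout this section the parameters of the algorithm are fixed, with $\theta=0$ and $\Delta_{min}>0$. We set
$$\rho=\rho_{-1},\qquad a=\min\{1,\Delta_0\}/8.$$

Our examples are reduced SQP iterations with $H_k=\mathrm{diag}(0,\widehat H)$ and $\widehat H_k=\widehat H$, where $0\prec\widehat H\preceq I$. Thus $\widehat H_k=W_k^TH_kW_k$ and $H_ks_k^{\mathsf n}=0$. We use the exact reduced gradient and take $(s_u)_k=-\widehat H^{-1}\widehat g_k$. Then (2.2) holds, and (2.3) holds because $T_k\ge\frac12g_k^2$.

All steps will be accepted, so $\Delta_k\ge\Delta_0$ however the radii are chosen. It therefore suffices to check the trust–region constraints for $\Delta_0$.

### 4.1. Sharpness of the upper bound

**Theorem 4.1.** *There are $M\ge1$ and $\kappa_0>0$, depending only on the parameters of the algorithm, with the following property. For all $\epsilon\in(0,a]$ and $\delta,\zeta\in[0,1]$, there are a polynomial problem (1.1) with $n\le6$ and a run satisfying A.1–A.3, (2.7), (2.9), and (2.10) such that*
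$$N_a=N\ge\kappa_0\big(\epsilon^{-2}+(\delta+\zeta)^2\epsilon^{-4}\big).$$
*In this run $\|W_k^T\nabla f(x_k)\|\ge2\epsilon$, the reduced gradients and tangential steps are exact, and the penalty parameter is constant.*

*Proof.* We take $r_k^{\mathsf t}=0$, so that (2.4) and (2.7) hold. Let $\mu=\max\{\delta,a\zeta\}$. Then $a(\delta+\zeta)/2\le\mu\le1$.

Suppose first that $\epsilon>a\mu/(6\sqrt\rho)$. Then it suffices to produce a run whose length is of order $\epsilon^{-2}$. Take $C=y$, $f=-2\epsilon u$, $\widehat H=1$, $x_0=0$, and zero multipliers. We obtain $x_k=(0,2\epsilon k)$, $\mathrm{pred}_k=2\epsilon^2$, and $\mathrm{ared}_k=4\epsilon^2$. The run of length $\lceil(2\epsilon)^{-2}\rceil$ stays in the set where $|y|<1$ and $-1<2\epsilon u<3$. There the assumptions hold with an absolute $M$.

Now let $\epsilon\le a\mu/(6\sqrt\rho)$. Set $p=0$ if $\mu=\delta$, and $p=1$ otherwise. For $p=0$ only the multipliers will be inexact. For $p=1$ only the quasi–normal steps will be inexact. Define
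$$t=\epsilon/\sqrt\mu,\qquad\gamma=4t^2,\qquad b=\sqrt{2\rho}\,\gamma.$$
Then $\epsilon\le t\le a/6$ and $b\le a$.

*The problem.* For $y\in\mathbb R^2$ and $u\in\mathbb R^4$, let
$$C^{(1)}=y_1-u_2^2,\qquad C^{(2)}=y_2-\frac{p\zeta}a\,u_3y_1,\qquad f=F(u)-u_3\,C^{(2)},$$
$$F(u)=u_1^2+\mu u_2^2+\frac{4\epsilon^2}{a^2}u_3^2-bu_4.$$
Differentiation gives
$$C_y=\begin{pmatrix}1&0\\-p\zeta u_3/a&1\end{pmatrix},\qquad\lambda(x)=(0,u_3),\qquad W^T\nabla f=\nabla F-(0,0,C^{(2)},0).$$
We use $\widehat H=\mathrm{diag}(1,\mu,2\epsilon^2/a^2,1)$ and the multipliers $\lambda_k=\lambda(x_k)+((1-p)\delta,0)$. The quasi–normal step is $(s_y^{\mathsf n})_k=-C_k$. This is one Jacobi sweep, and it is exact if $p=0$.

*The iterates.* A point is determined by its control and its constraint value. With $\sigma_k=(-1)^k$, we claim that $x_k$ is the point with
$$u=(\sigma_k\epsilon,\ \sigma_kt,\ \sigma_kpa,\ kb),\qquad C=(-\gamma,\ \sigma_kp\zeta\gamma). \tag{4.1}$$
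We define $x_0$ by (4.1) and check one iteration.

At the point (4.1) we have $C^{(2)}=4\epsilon^2u_3/a^2$. Hence
$$\widehat g_k=\big(2u_1,\ 2\mu u_2,\ 4\epsilon^2u_3/a^2,\ -b\big),\qquad(s_u)_k=(-2u_1,-2u_2,-2u_3,\ b).$$
Thus $g_k\ge2\epsilon$, and the new control is as claimed. Also $\|(s_u)_k\|\le7a\le\Delta_0$ and $\|s_k^{\mathsf n}\|\le b\le\Delta_0$.

The quasi–normal residual is $r_k^{\mathsf n}=(0,-\sigma_kp\zeta\gamma)$. Therefore (2.10) holds, and $P_k=\gamma^2\ge\frac12c_k^2$ gives (2.1).

Since $C^{(1)}$ is quadratic and its linearization vanishes at $s_k$, its new value is $-(2t)^2=-\gamma$. It follows that $y_1=-3t^2$ both before and after the step. The second–order term of $C^{(2)}$ is a multiple of the change in $y_1$, so it vanishes. The new value of $C^{(2)}$ is thus $-\sigma_kp\zeta\gamma$, and the trial point is given by (4.1) with index $k+1$.

*Acceptance.* We have $T_k=4(1+p)\epsilon^2+\frac12b^2$. If $p=0$, then $\nabla_y\ell(x_k,\lambda_k)=(\delta,0)$ and $r_k^{\mathsf n}=0$, so
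$$Q_k=-\delta\gamma=-4\epsilon^2.$$
If $p=1$, then $\nabla_y\ell(x_k,\lambda_k)=0$ and $\Delta\lambda_k=(0,-2\sigma_ka)$, so
$$Q_k=-2a\zeta\gamma=-8\epsilon^2.$$
In both cases (2.9) holds and $T_k+Q_k=\frac12b^2$. The penalty parameter is unchanged, and $\mathrm{pred}_k=\frac12b^2+\rho\gamma^2=b^2$.

At the points (4.1) the merit function equals $F(u)$ plus a term that does not depend on $k$. Hence $\mathrm{ared}_k=b^2$, and the step is accepted.

*The length of the run.* Let $N=\lceil b^{-2}\rceil\ge\mu^2/(32\rho\epsilon^4)$. The points $x_0,\dots,x_N$ lie in
$$\Omega=\{x:\ |y_1|,|y_2|,|u_1|,|u_2|,|u_3|<1,\ -1<bu_4<3\}.$$
On this set A.1–A.3 hold with an $M$ that depends only on $a$. □

In the main construction, actual and predicted decreases agree exactly, so the ratio test gives no sign of the slow progress. The objective can be made bounded below on the feasible set without changing the run: replace $-bu_4$ by $\psi(bu_4)$, where $\psi$ is smooth and bounded and $\psi(z)=-z$ on $[-1,3]$.

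### 4.2. Convex quadratic programs

The preceding construction uses the curvature of the constraint to restore the constraint violation in each iteration. The tangential residual allowed by (2.4) and (2.7) can do the same. The next result shows that the bound on $N_a$ under (3.1) is also sharp. For $\delta=O(\epsilon)$ this already follows from the linear example above.

**Proposition 4.2.** *Let $\delta\in(0,1]$, and let $\epsilon/\delta$ be sufficiently small in terms of the parameters of the algorithm. There are a convex quadratic objective in three variables, one linear constraint, and a run with*
$$N_a\ge\frac{\eta_0\,\delta^2}{8\rho\,\epsilon^4}.$$
*The run has $\widehat H=I$ and satisfies A.1–A.3 and (3.1) with an absolute $M$. It also satisfies (2.7), (2.9), and (2.10) with $\zeta=0$.*

*Proof.* Let $\gamma=2\epsilon^2/\delta$, $b=\gamma\sqrt{2\rho/\eta_0}$, $f=u_1^2-bu_2$, and $C=y-u_1$. Take $\lambda_k=\delta$, $r_k^{\mathsf n}=0$, and $r_k^{\mathsf t}=-\gamma$. Then $\nabla_y\ell=\delta$, and the iteration passes through the points with
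$$u=((-1)^k\epsilon,\ kb),\qquad C=-\gamma.$$

We find $T_k=2\epsilon^2+\frac12b^2$, $Q_k=-\delta\gamma=-2\epsilon^2$, and $P_k=\gamma^2$. The penalty parameter is therefore unchanged, and
$$\mathrm{pred}_k=(1+1/\eta_0)\rho\gamma^2\le b^2=\mathrm{ared}_k.$$
The left hand side of (2.7) is $\rho\gamma^2\le\eta_0\,\mathrm{pred}_k$. Since $\|(s_u)_k\|\ge2\epsilon$, condition (2.4) holds if $\epsilon/\delta\le\xi\Delta_0$. For small $\epsilon/\delta$ the trust–region constraints hold and $\epsilon,\gamma,b\le a$.

Take $N=\lceil b^{-2}\rceil$, and let $\Omega$ be given by $|y|,|u_1|<1$ and $-1<bu_2<3$. □

### 4.3. Multipliers computed at the current iterate

In [11] the new multiplier is computed before the state component of the tangential step, and hence before the trial point is known. A natural choice is $\lambda_k^+=\lambda(x_k)$. In a reduced SQP method this is the multiplier of the quadratic subproblem. It need not satisfy (2.9) with a small $\delta$, and this alone can cause the full loss.

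**Proposition 4.3.** *Let $\epsilon$ be sufficiently small in terms of the parameters of the algorithm. There are a polynomial problem in four variables and a run with*
$$N_a\ge\frac{a^2}{8\rho\,\epsilon^4}$$
*in which all linear systems and subproblems are solved exactly, $\lambda_0=\lambda(x_0)$, and $\lambda_k^+=\lambda(x_k)$. Assumptions A.1–A.3 hold with an $M$ that depends only on $a$.*

*Proof.* Let $\gamma=2\epsilon^2/a$, $b=\sqrt{2\rho}\,\gamma$, and
$$C=y-\frac{\gamma}{4a^3}u_2^3,\qquad F=u_1^2+\frac\gamma a\,u_2^2-bu_3,\qquad f=F-u_2C.$$
Then $\lambda(x)=u_2$ and $W^T\nabla f=\nabla F-(0,C,0)$. We take $\widehat H=\mathrm{diag}(1,\gamma/(2a),1)$ and assume that $\epsilon$ is so small that $\epsilon,b\le a$.

Consider the point with $u=(\sigma_k\epsilon,\sigma_ka,kb)$ and $C=\sigma_k\gamma$, where $\sigma_k=(-1)^k$. There
$$\widehat g_k=(2u_1,\ \gamma u_2/a,\ -b),\qquad(s_u)_k=(-2u_1,-2u_2,\ b).$$
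The trust–region constraints are inactive. The constraint value at the trial point is the Taylor remainder
$$-\frac{\gamma}{4a^3}\big(-2u_2^3+6u_2^3\big)=-\sigma_k\gamma.$$
The trial point therefore has the same form with index $k+1$. Moreover, $T_k=4\epsilon^2+\frac12b^2$ and $P_k=\gamma^2$.

We have $Q_k=(\lambda_k-\lambda(x_k))C_k$. This is $0$ for $k=0$ and $-2a\gamma=-4\epsilon^2$ for $k\ge1$. Hence the penalty parameter is unchanged. Since $L(x_k,\lambda_k;\rho)=F+Q_k+\rho\gamma^2$, we obtain
$$\mathrm{ared}_0=\mathrm{pred}_0=4\epsilon^2+b^2,\qquad\mathrm{ared}_k=\mathrm{pred}_k=b^2\quad(k\ge1).$$

Take $N=\lceil b^{-2}\rceil$, and let $\Omega$ be given by $|y|,|u_1|,|u_2|<1$ and $-1<bu_3<3$. □

## 5. A modified penalty parameter update

By Theorem 3.1, the order $\epsilon^{-2}$ can be recovered by enforcing (2.9) and (2.10) with $\delta=\zeta=\epsilon$. This requires two accurate solves in each iteration. In this section we show that the choice $\theta=\frac12$ achieves the same order without them.

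Penalty tests that retain a term measuring optimality have been used with nonsmooth exact penalty functions; see, e.g., [1, 7]. We apply this idea to the smooth merit function $L$.

### 5.1. The iteration bound

**Theorem 5.1.** *Let $\theta=\frac12$ and $\Delta_{min}\ge0$. Every run that satisfies A.1–A.3 has*
$$N_a=O(\epsilon^{-2}),$$
*and its penalty parameters obey the bound in Theorem 3.1. If $\Delta_{min}=0$ and $\Delta_{k+1}\le\alpha_2\Delta_k$ for a fixed $\alpha_2\ge1$, then also $N=O(\epsilon^{-2})$, with a constant that depends in addition on $\alpha_2$.*

*Proof.* At least one of $g_k$ and $c_k$ exceeds $\epsilon/2$. By (2.8), (2.1), and (2.3),
$$\mathrm{pred}_k\ge\tfrac12(T_k+P_k)\ge\tfrac\kappa8\,\epsilon\min\{\epsilon,\Delta_k\}.$$
Thus (3.11) holds in every iteration.

Let $\tau=\min\{\tau_0,\Delta_0\}$. Accepted steps do not reduce the radius. By Lemma 3.6 and induction, $\rho_{k-1}\le R$ and $\Delta_k\ge\tau\epsilon$ for all $k\le N$. Hence $\mathrm{pred}_k\ge\kappa\tau\epsilon^2/8$, and Lemma 3.5 bounds $N_a$.

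Under the additional hypothesis,
$$\tau\epsilon\le\Delta_N\le\Delta_0\,\alpha_2^{N_a}\alpha_1^{N-N_a}.$$
Taking logarithms gives $N-N_a=O(N_a+\log(2/\epsilon))$. □

The linear example at the beginning of the proof of Theorem 4.1 is also a run for $\theta=\frac12$. The order in Theorem 5.1 is therefore exact.

### 5.2. Implementation

The modified update uses only quantities that the algorithm already computes, and it requires no problem constants. With $\theta=\frac12$, Theorem 5.1 permits the following choices.

* The quasi–normal step may be any step that satisfies (2.1), such as a Cauchy step; see [11, § 5.1].
* The multiplier may be any bounded estimate, including the approximate adjoint obtained while computing $\widehat g_k$, or zero.
* The state component of the tangential step needs to satisfy only (2.4). Condition (2.7) may be omitted.

## 6. Conclusions

Under assumptions A.1–A.3 we have determined the worst–case number of accepted steps of the inexact trust–region SQP algorithms of [11]. The errors that these algorithms allow in the reduced gradient and in the tangential step do not by themselves change the order $\epsilon^{-2}$. Errors in the multiplier and in the quasi–normal step add the term $(\delta+\zeta)^2\epsilon^{-4}$. The cause is a cancellation in the predicted decrease that the penalty test does not detect. Preserving half of the tangential decrease prevents it and leaves the order of our bound on the penalty parameter unchanged.

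Our examples depend on $\epsilon$ and are tuned to sustain this cancellation, so they say nothing about how often it occurs in practice. We have not shown that the logarithmic factor for rejected steps in Theorem 3.1 is necessary. It would be useful to carry the analysis over to the full–space method of [10] and to the adaptive discretizations of [14].
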